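\documentclass[11pt,twoside]{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{exa}[thm]{Example}

\newcommand{\tw}{\operatorname{tw}}
\newcommand{\cV}{\mathcal{V}}

\title{\bf On the Markov networks that can be expressed by truncated R-vine copulas of bounded level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A truncated R-vine copula is useful in high dimension when its truncation level does not grow with the number of variables. We determine the conditional independence structures for which such an exact representation exists. A family of Markov networks can be expressed by R-vines of bounded truncation level if and only if its treewidth is bounded and, in all of its subgraphs, the maximum local edge-connectivity is bounded by a function of the maximum local vertex-connectivity. The result is quantitative. A network of treewidth $k$ is either expressed by $k^{O(1)}n^3$ trees, or it has a subgraph in which some two vertices are joined by $n$ edge-disjoint paths while any two are joined by only $k^{O(1)}$ internally disjoint paths. In graph theoretical terms this characterizes the classes of bounded strongly chordal treewidth. For cherry-tree copulas of a fixed order we show that the finite Farey graphs are the only obstructions. In particular no fixed level is enough for all cherry-tree copulas of order three. We also give an algorithm which finds the lowest truncation level when the sampling order is prescribed.
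\end{abstract}

\section{Introduction}
\label{sec:intro}

Regular vines (R-vines) make it possible to assemble a multivariate copula from bivariate ones, see Bedford and Cooke (2001, 2002) and Aas et al.\ (2009). A vine on $d$ variables has $d(d-1)/2$ pair-copulas. Brechmann et al.\ (2012) therefore keep only the first $L$ trees, which leaves fewer than $Ld$ of them. Such a truncation is exact only if the distribution has enough conditional independences, and these are commonly described by a Markov network. It is thus natural to ask which Markov networks allow a truncation level that does not depend on the dimension.

Kov\'acs and Sz\'antai (2016) studied this question for cherry-tree copulas, whose networks are junction trees with clusters of equal size. They observed that a cluster with three different separators prevents a cherry-tree from being the top tree of a truncated vine. Their Theorem 4.1 asserts that one more tree always repairs this. If that were so, every network of bounded treewidth would have a vine of bounded level. We will see that the assertion fails, and that a second condition is needed.

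Hob{\ae}k Haff et al.\ (2016) and M\"uller and Czado (2018) also related vines to graphical models. Zhu and Kurowicka (2022) showed that the graphs which match the independence pattern of a vine exactly are the strongly chordal graphs; see also Tran and Tsujie (2023) and Tran et al.\ (2024). Derumigny et al.\ (2025) characterized the pair-copula Bayesian networks that can be evaluated without integration. These results decide whether a graph fits as it stands. They do not tell how many trees are needed when it does not.

It follows from the result of Zhu and Kurowicka that the least number of trees equals the strongly chordal treewidth of the network. This parameter was introduced by Bodlaender et al.\ (2017). They characterized the graphs for which it is at most two, and showed that no larger bound is preserved by taking minors. It is at most the pathwidth, and at most the special treewidth of Courcelle (2012). To our knowledge no characterization of the graph classes on which it is bounded has been published.

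In this paper we give such a characterization, for arbitrary classes. Apart from large treewidth there is only one kind of obstruction: a subgraph which has many edge-disjoint paths between some two vertices, but few internally disjoint paths between any two. In a cherry-tree the obstruction can be taken to be a finite Farey graph, which is the example of a cluster with three separators applied repeatedly. The same contrast between the two kinds of connectivity was studied for infinite graphs by Kurkofka (2021), who proved that it forces a Farey minor. An obstruction theorem of a similar type, for tree-partition-width, is due to Ding and Oporowski (1996).

The second section collects the concepts we use and reduces the problem to one about graphs. The third section solves it for a prescribed sampling order. In the fourth section we state the main theorem and prove the necessity of the condition. The fifth section, which is the main part of the paper, proves sufficiency. The sixth section treats cherry-trees, and the last one contains conclusions and open questions.

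\section{Preliminaries}
\label{sec:prelim}

The facts of this section are known or elementary. We prove them in the form in which they will be applied.

\subsection{Junction tree, cherry-tree, local connectivity}

All graphs are finite and simple. For a vertex set $U$ we write $N(U)$ for the set of vertices outside $U$ that have a neighbor in $U$. A nonempty vertex set is \emph{connected} if it induces a connected subgraph, and its \emph{components} are understood in the same way.

A graph is \emph{chordal} if it has no induced cycle of length at least four. Equivalently, its vertices can be ordered so that the earlier neighbors of each vertex form a clique. Equivalently again, its maximal cliques, called \emph{clusters}, can be arranged in a \emph{junction tree}, a tree in which the clusters containing any given vertex form a subtree. The intersections of adjacent clusters are the \emph{separators}. A \emph{cherry-tree of order $k$} has all clusters of size $k$ and all separators of size $k-1$. The \emph{treewidth} $\tw(G)$ is the least $k$ such that $G$ is a subgraph of a chordal graph whose clusters have size at most $k+1$.

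\begin{defn}
For a graph $\Gamma$ let $\lambda(\Gamma)$ be the largest number of edge-disjoint paths that join two distinct vertices, and let $\kappa(\Gamma)$ be the largest number of internally disjoint paths that join two distinct vertices. Both are maxima over all pairs of vertices.
\end{defn}

By Menger's theorem, for any vertices $x\ne y$ there is a set of at most $\kappa(\Gamma)$ other vertices that meets every $x$--$y$ path of $\Gamma$ of length at least two.

\begin{lem}\label{lem:chordal}
Let $H$ be a chordal graph.
\begin{itemize}
\item[(a)] If $xy$ is an edge and $z$ is a third vertex, then there is a clique $K\ni x,y$ such that every $x$--$y$ path through $z$ has an inner vertex in $K$.
\item[(b)] If $x\ne z$, then there is a clique $K\ni x$ such that every $x$--$z$ path meets $K\setminus\{x\}$.
\end{itemize}
\end{lem}

\begin{proof}
Put $Q=\{x,y\}$ in (a) and $Q=\{x\}$ in (b). Among the clusters containing $Q$ let $K$ be closest, in the junction tree, to those containing $z$. If $z\in K$ we are done. Otherwise the next cluster $K'$ towards $z$ misses some $q\in Q$. The set $K\cap K'$ separates $q$ from $z$ and contains neither of them. So every $q$--$z$ path has an inner vertex in $K$, which gives both statements.
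\end{proof}

\subsection{R-vine, sampling order}

An R-vine on a set $V$ of $d$ variables is a sequence of trees $T_1,\dots,T_{d-1}$. The vertex set of $T_1$ is $V$, and the vertices of $T_{j+1}$ are the edges of $T_j$. Two of them may be joined only if they have a common end in $T_j$ (the proximity condition).

As usual we identify an edge of $T_j$ with the set of the $j+1$ variables below it. These sets and the singletons are the \emph{nodes} of the vine $\cV$; the set $V$ is a node. We use two standard facts, see Bedford and Cooke (2002) and Kurowicka and Cooke (2006).
\begin{itemize}
\item A node $K$ with $|K|\ge2$ has a \emph{conditioned pair} $\{a,b\}\subseteq K$. The two ends of $K$ are the nodes $K\setminus\{a\}$ and $K\setminus\{b\}$.
\item Every pair $\{a,b\}\subseteq V$ is the conditioned pair of exactly one node. We denote this node by $[ab]$.
\end{itemize}

\begin{lem}\label{lem:vine}
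\begin{itemize}
\item[(a)] Every set $S\subseteq V$ with $|S|\ge2$ is contained in a least node, and this node is $[ab]$ for some $a,b\in S$.
\item[(b)] Let $a=z_0,z_1,\dots,z_m=b$ be distinct, with $z_1,\dots,z_{m-1}\notin[ab]$. Then $[z_{i-1}z_i]\supseteq[ab]$ for some $i$. If $m\ge2$, the inclusion is proper.
\end{itemize}
\end{lem}

\begin{proof}
(a) Start from any node containing $S$, and delete a conditioned variable outside $S$ as long as there is one. We arrive at a node $[ab]\supseteq S$ with $a,b\in S$. The case $|S|=2$ shows that every node containing $a$ and $b$ contains $[ab]$. Hence $[ab]$ is the least node containing $S$.

(b) We use induction on $m$, the case $m=1$ being trivial. Let $m\ge2$. The least node containing all the $z_i$ is not $[ab]$, so one of its conditioned variables is an inner term $z_j$. Deleting $z_j$ from it leaves a node, and therefore $z_j\notin[z_{j-1}z_{j+1}]$. By (a), the least node containing $z_{j-1},z_j,z_{j+1}$ is then $[z_{j-1}z_j]$ or $[z_jz_{j+1}]$, and it contains $[z_{j-1}z_{j+1}]$. Now apply the induction hypothesis to the sequence without $z_j$. The inclusion is proper because different pairs belong to different nodes.
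\end{proof}

An ordering of $V$ is a \emph{sampling order} of $\cV$ if all its initial segments are nodes (Cooke et al., 2015). Deleting conditioned variables from $V$ one by one shows that a sampling order exists. If $a$ and $b$ precede $v$ in it, then $v\notin[ab]$, so Lemma \ref{lem:vine}(a) applied to $\{a,b,v\}$ gives
\begin{equation}\label{eq:triangle}
|[ab]|<\max\{|[av]|,|[bv]|\}.
\end{equation}

Let $G_L(\cV)$ be the graph on $V$ whose edges are the conditioned pairs of the first $L$ trees, that is, the pairs with $|[ab]|\le L+1$. It is chordal by (\ref{eq:triangle}). By Lemma \ref{lem:vine}(a) each of its cliques lies in a node of size at most $L+1$.

\subsection{Markov network, truncation level}

Let $f$ be a strictly positive continuous density of $(X_v)_{v\in V}$. In its \emph{Markov network} $G_f$, two vertices $a,b$ are nonadjacent exactly when $X_a$ and $X_b$ are independent given all other variables. The copula of $f$ is a \emph{cherry-tree copula of order $k$} if $G_f$ is contained in a cherry-tree of order $k$ on $V$.

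For any vine, $f$ is the product of its univariate margins and of one factor for each node $[ab]$. This factor is the copula density of $X_a$ and $X_b$ given the other variables of the node, evaluated at the conditional distribution functions (Bedford and Cooke, 2001). We say that $\cV$ \emph{truncated at level $L$ expresses} $f$ if all pair-copulas after the tree $T_L$ are independence copulas. Thus the level is the number of trees retained, and level $k-1$ corresponds to a cherry-tree of order $k$.

As in Kov\'acs and Sz\'antai (2016), the pair-copulas may depend on the values of the conditioning variables. For Gaussian copulas they do not, so in that case our results also apply to simplified vines.

\begin{lem}\label{lem:express}
The vine $\cV$ truncated at level $L$ expresses $f$ if and only if $G_f\subseteq G_L(\cV)$.
\end{lem}

\begin{proof}
If it expresses $f$, then $f$ is a product of functions of nodes of size at most $L+1$. Two variables that are nonadjacent in $G_L(\cV)$ occur in no common factor, so they are nonadjacent in $G_f$.

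Conversely, let $G_f\subseteq G_L(\cV)$ and $|[ab]|>L+1$. By Lemma \ref{lem:vine}(b), the set $[ab]\setminus\{a,b\}$ separates $a$ from $b$ in $G_L(\cV)$, and hence in $G_f$. A positive continuous density has the global Markov property with respect to $G_f$ (Lauritzen, 1996, Section 3.2). So $X_a$ and $X_b$ are independent given this set.
\end{proof}

\begin{defn}
The \emph{truncation level} $\ell(G)$ of a graph $G$ is the least $L$ such that $G\subseteq G_L(\cV)$ for some R-vine $\cV$ on its vertex set.
\end{defn}

By Lemma \ref{lem:express}, $\ell(G_f)$ is the least number of trees with which any R-vine expresses $f$. From now on we deal only with graphs.

\section{Truncated R-vines with a given sampling order}
\label{sec:order}

In this section we show that inequality (\ref{eq:triangle}) is all that is needed to build a vine. In the theory of MAT-labelings this inequality is one of the conditions defining a MAT-simplicial vertex (Tran and Tsujie, 2023). The difference here is that the edges from a vertex to its earlier neighbors may have equal labels.

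\begin{lem}\label{lem:labels}
Let $H$ be a graph whose vertices are ordered so that the earlier neighbors of each vertex form a clique. Suppose that $g\colon E(H)\to\{1,\dots,L\}$ satisfies
\begin{equation}\label{eq:labels}
g(ab)<\max\{g(av),g(bv)\}
\end{equation}
whenever $a,b$ are distinct earlier neighbors of $v$. Then there is an R-vine with this sampling order such that $|[ab]|\le g(ab)+1$ for every edge $ab$. In particular $\ell(H)\le L$.
\end{lem}

\begin{proof}
We add the vertices one by one. Suppose that a suitable vine exists on the $r\ge1$ vertices before $v$. Let $a_1,\dots,a_s$ be the earlier neighbors of $v$, with $g(a_1v)\le\dots\le g(a_sv)$, and let $A_j$ be the least node containing $a_1,\dots,a_j$. Then $|A_j|\le g(a_jv)$. This is clear for $j=1$. For $j\ge2$ we have $A_j=[a_pa_q]$ with $p,q\le j$, and (\ref{eq:labels}) gives $|A_j|\le g(a_pa_q)+1\le g(a_jv)$.

A node properly contained in a node $K$ misses a conditioned variable of $K$, so it lies in an end of $K$. Hence the nested nodes $A_j$ occur in a sequence of nodes $K_1\subset\dots\subset K_r$ in which $|K_j|=j$ and $K_j$ is an end of $K_{j+1}$. Put $K_0=\emptyset$. For $j=1,\dots,r$ attach $K_{j-1}\cup\{v\}$ to $K_j$ as a new leaf of $T_j$, the new edge being $K_j\cup\{v\}$. The proximity condition holds, so we obtain an R-vine. Since $A_j\cup\{v\}$ is a node, $|[a_jv]|\le g(a_jv)+1$.
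\end{proof}

The best labels can be found from the top tree downwards, in the spirit of the Backward Algorithm of Kov\'acs and Sz\'antai (2016).

\begin{alg}\label{alg:peel}
{\bf Peeling Algorithm.}

{\it Input}: A graph $G$ and an ordering of its vertices.

{\it Output}: A level $L$ and an R-vine $\cV$ with this sampling order.
\begin{itemize}
\item Step 1. Going from the last vertex to the first, join the earlier neighbors of each vertex to each other. Call the result $H$, and put $E_0=E(H)$.
\item Step 2. Let $E_{i+1}$ be the set of pairs $ab$ for which some vertex $v$, later than both, satisfies $av,bv\in E_i$. We call $v$ a \emph{witness} of $ab\in E_{i+1}$. Let $L$ be the first index with $E_L=\emptyset$.
\item Step 3. Put $g(ab)=L-\max\{i: ab\in E_i\}$ and build $\cV$ as in Lemma \ref{lem:labels}.
\end{itemize}
\end{alg}

\begin{thm}\label{thm:order}
The output satisfies $G\subseteq G_L(\cV)$. No R-vine with the same sampling order achieves a lower level.
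\end{thm}

\begin{proof}
Step 1 gives $E_1\subseteq E_0$, and so $E_{i+1}\subseteq E_i$ by induction. The pairs of $E_i$ lie among the first $d-i$ vertices, so $L$ exists. The labels satisfy (\ref{eq:labels}) by the definition of $E_{i+1}$, and Lemma \ref{lem:labels} gives the first statement.

Let $\cV'$ have the same sampling order, with $G\subseteq G_{L'}(\cV')$. By (\ref{eq:triangle}), Step 1 adds only edges of $G_{L'}(\cV')$. By (\ref{eq:triangle}) again, every $ab\in E_i$ has $|[ab]|\le L'+1-i$ in $\cV'$. Hence $E_{L'}=\emptyset$ and $L\le L'$.
\end{proof}

\section{A necessary and sufficient condition for a bounded truncation level}
\label{sec:main}

When the sampling order is free we have the following theorem, which is the main result of the paper.

\begin{thm}\label{thm:main}
Let $G$ be a graph and let $L,k,n$ be positive integers.
\begin{itemize}
\item[(a)] If $\ell(G)\le L$, then $\tw(G)\le L$, and every subgraph $\Gamma$ of $G$ satisfies
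\[
\lambda(\Gamma)\le\bigl(L^2\kappa(\Gamma)\bigr)^L .
\]
\item[(b)] Let $\tw(G)\le k$ and put $\beta=3(2k+2)^4$. Then either $\ell(G)\le\beta^{12}n^3$, or $G$ has a subgraph $\Gamma$ with
\[
\kappa(\Gamma)\le\beta^7\qquad\mbox{and}\qquad\lambda(\Gamma)\ge n .
\]
\end{itemize}
\end{thm}

It is essential in (b) that the bound on $\kappa(\Gamma)$ does not depend on $n$.

\begin{cor}\label{cor:class}
A family of Markov networks can be expressed by truncated R-vines of bounded level if and only if the following two conditions hold.
\begin{itemize}
\item[(i)] The family has bounded treewidth.
\item[(ii)] There is a function $\varphi$ such that $\lambda(\Gamma)\le\varphi(\kappa(\Gamma))$ for every subgraph $\Gamma$ of every member of the family.
\end{itemize}
\end{cor}

\begin{proof}
Necessity is part (a). For sufficiency apply part (b) with an integer $n$ larger than $\max\{\varphi(t):t\le\beta^7\}$.
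\end{proof}

We prove part (a) now and part (b) in the next section.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $G\subseteq H=G_L(\cV)$. The graph $H$ is chordal and its cliques lie in nodes of size at most $L+1$, so $\tw(G)\le L$. We may assume that $\Gamma$ is spanning and has an edge. Put $t=\kappa(\Gamma)$ and $q=\binom{L+1}{2}$. We prove by induction on $i\ge0$:
\begin{quote}
If $|[xy]|=L+1-i$, then $\Gamma$ has at most $(tq)^i$ edge-disjoint $x$--$y$ paths with no inner vertex in $[xy]$.
\end{quote}

By Menger's theorem and Lemma \ref{lem:chordal}(a) there are at most $t$ nodes, each containing $x,y$ and of size at most $L+1$, such that every $x$--$y$ path of $\Gamma$ of length at least two has an inner vertex in one of them. Take such a path with no inner vertex in $[xy]$, and such a node $K$. Apply Lemma \ref{lem:vine}(b) to the vertices of the path that lie in $K$. We obtain a subpath with ends $a,b\in K$ such that $[ab]$ properly contains $[xy]$. This subpath has no inner vertex in $K$, hence none in $[ab]$.

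For $i=0$ this is impossible, so only the edge $xy$ can be counted. For $i>0$ there are at most $t(q-1)$ possible pairs $\{a,b\}$. The number of paths is therefore at most $1+t(q-1)(tq)^{i-1}\le(tq)^i$.

Now let $x\ne z$ be arbitrary. By Lemma \ref{lem:chordal}(b) there is a node $K\ni x$ of size at most $L+1$ such that every $x$--$z$ path meets $K\setminus\{x\}$. Stop each path at its first vertex $y$ in this set. It then has no inner vertex in $[xy]$. Hence $\lambda(\Gamma)\le L(tq)^{L-1}\le(L^2t)^L$.
\end{proof}

\begin{exa}\label{ex:farey}
The \emph{Farey graph} $F_h$ has two terminals $x,y$ and is defined recursively. The graph $F_0$ is the edge $xy$. To obtain $F_{h+1}$, take copies of $F_h$ with terminals $x,z$ and $z,y$, having only $z$ in common, and add the edge $xy$. (Kurkofka (2021) calls these the halved Farey graphs.)

For $h\ge1$ this is a cherry-tree of order $3$. By induction its terminals are joined by $h+1$ edge-disjoint paths. It is outerplanar, so it contains no subdivision of $K_{2,3}$ and $\kappa(F_h)\le3$. Hence $L=\ell(F_h)$ satisfies $(3L^2)^L\ge h+1$.

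Let $A$ be the adjacency matrix of $F_h$. For small $\varepsilon>0$, the Gaussian density with precision matrix $I+\varepsilon A$ has Markov network $F_h$. So no fixed level expresses all cherry-tree copulas of order $3$, and Theorem 4.1 of Kov\'acs and Sz\'antai (2016) does not hold.
\end{exa}

\begin{exa}\label{ex:log}
The bound in Theorem \ref{thm:main}(a) has to be at least exponential in $L$, because $\ell(F_h)\le2s$ for $h\ge1$ and $s=\lceil\log_2 2h\rceil$.

Indeed, the other neighbors of the terminals $x,y$ form a path on $2h-1$ vertices. The rest of $F_h$ consists of smaller Farey graphs, one on each edge of this path. Give rank $1$ to the middle vertex of the path, rank $2$ to the middle vertices of the two remaining parts, and so on; the ranks are at most $s$. Place the path after $x,y$, in order of rank.

Join a vertex of rank $i$ to the middle vertices of the larger parts that contain it, with label $i$, and to $x$ and $y$, with label $s+i$. Give $xy$ the label $1$. Then repeat the construction in the smaller Farey graphs, whose terminal edges already have labels at most $s$. These labels satisfy (\ref{eq:labels}), so Lemma \ref{lem:labels} applies.
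\end{exa}

\begin{rem}
Neither condition of Corollary \ref{cor:class} implies the other. The Farey graphs satisfy only (i), and the hexagonal grids, which have maximum degree three, satisfy only (ii). Large edge-connectivity is harmless in itself. For example, $\lambda(K_{2,m})\ge m$, while $\ell(K_{2,m})\le2$ is shown by a C-vine.
\end{rem}

\section{Constructing a truncated R-vine or an obstruction}
\label{sec:proof}

Throughout this section $\tw(G)\le k$, and
\[
w=2k+2,\qquad \beta=3w^4,\qquad M=\beta^{10}n^2+1,\qquad J=n(2M+1).
\]
We first define a depth, which measures how many times a connection between two vertices can be subdivided when a few vertices are forbidden at each step. If all depths are below $J$, we construct a good sampling order. If some depth reaches $J$, we construct the subgraph $\Gamma$.

\subsection{Pieces, decompositions, depth of a link}

A \emph{piece} is a connected set $C$ with $|N(C)|\le w$. The next lemma is the familiar closure under lowest common ancestors, see Fomin et al.\ (2012).

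\begin{lem}\label{lem:split}
Let $C$ be a piece and $Y\subseteq C$. There is a set $X$ with $Y\subseteq X\subseteq C$ and $|X|\le w(|Y|+w)$ such that all components of $C\setminus X$ are pieces.
\end{lem}

\begin{proof}
Take a rooted junction tree of a chordal supergraph with clusters of size at most $k+1$. For each vertex of $Y\cup N(C)$ mark a cluster containing it. Then mark the lowest common ancestors of all pairs of marked clusters. This at most doubles their number, and each component of the unmarked part of the tree is now adjacent to at most two marked clusters.

Let $\hat X$ be the union of the marked clusters. Then $|\hat X|\le w(|Y|+w)$, and each component of $V\setminus\hat X$ has at most $w$ neighbors. Since $N(C)\subseteq\hat X$, the components of $C\setminus\hat X$ are among these. Put $X=\hat X\cap C$.
\end{proof}

A \emph{decomposition} of $G$ is a rooted forest of pieces, obtained as follows. The roots are the components of $G$. In each piece $C$ of the forest a nonempty set $X(C)\subseteq C$ is chosen such that the components of $C\setminus X(C)$ are pieces. These components are the children of $C$. We put $B(C)=N(C)\cup X(C)$.

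Every vertex belongs to exactly one set $X(C)$, and we say that it is \emph{born} at $C$. If $D$ is a child of $C$, then $N(D)\subseteq B(C)$. So a vertex of $N(D)$ is born at a proper ancestor of $D$. Its \emph{age} at $D$ is the distance of that ancestor from $D$. A \emph{top-down order} of the vertices is one in which $X(C)$ precedes $C\setminus X(C)$ for every $C$.

\begin{defn}\label{def:depth}
A \emph{link} is a triple $(x,y;U)$, where $U$ is a connected set and the \emph{ends} $x,y$ are distinct vertices of $N(U)$. The order of the ends is immaterial.

A \emph{chain} of this link is a sequence of links $(a_{i-1},a_i;U_i)$, $i=1,\dots,m$, such that $a_0=x$, $a_m=y$, the \emph{joints} $a_1,\dots,a_{m-1}$ lie in $U$, and $U_i\subseteq U$ for all $i$. The sets $U_i$ may overlap and joints may be repeated. The chain is \emph{proper} if $m\ge2$. It \emph{avoids} a set $Y$ if all $U_i$ are disjoint from $Y$; the joints may belong to $Y$.

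Every link is \emph{$0$-deep}. A link $(x,y;U)$ is \emph{$(j+1)$-deep} if, for every $Y\subseteq U$ with $|Y|\le\beta$, it has a proper chain of $j$-deep links that avoids $Y$.
\end{defn}

\begin{lem}\label{lem:chains}
Let $(x,y;U)$ be a link.
\begin{itemize}
\item[(a)] If it has a chain of $j$-deep links, then it is $j$-deep.
\item[(b)] Suppose it is $(j+1)$-deep, and let $X\subseteq U$ with $|X|\le\beta$. Then it has a chain of $j$-deep links in which all joints lie in $X$ and all sets $U_i$ are components of $U\setminus X$.
\item[(c)] If it is $(j+2)$-deep, then there is a vertex $a\in U$ such that the chain of $j$-deep links in (b) can be chosen proper whenever $a\in X$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $j\ge1$ and let $Y$ be given. Replace each link of the chain by a proper chain of $(j-1)$-deep links that avoids $Y$. The result is a proper chain of $(x,y;U)$.

(b) Take a chain of $j$-deep links avoiding $X$, and cut it at the joints that lie in $X$. Discard the parts that begin and end at the same vertex. Consider a remaining part, from $b$ to $b'$. Its sets $U_i$ and its joints together form a connected subset of $U\setminus X$, which lies in a component $U'$. The part is a chain of $(b,b';U')$, so this link is $j$-deep by (a). These links form the required chain. It is proper if the original chain had a joint in $X$.

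(c) Fix a proper chain of $(j+1)$-deep links and let $a$ be one of its joints. Given $X\ni a$, replace each of its links by a chain of $j$-deep links avoiding $X$, and continue as in (b).
\end{proof}

By (a), a $(j+1)$-deep link is $j$-deep. In a proper chain every $U_i$ misses a joint and so is smaller than $U$. Hence for each link there is a largest $j$ such that it is $j$-deep, and we call this $j$ its \emph{depth}. Part (a) with $m=1$ shows that enlarging $U$ does not decrease the depth.

\subsection{Small depth: construction of a sampling order}

\begin{thm}\label{thm:shallow}
If all links have depth less than $J$, then $\ell(G)\le(J+1)w^3\beta$.
\end{thm}

\begin{proof}
Put $p=w^3\beta$. Let $C$ be a piece and let $x,y\in N(C)$ be distinct. By Definition \ref{def:depth} there is a set $Y_{xy}\subseteq C$ of size at most $\beta$ such that every proper chain of $(x,y;C)$ avoiding $Y_{xy}$ contains a link of smaller depth than $(x,y;C)$. The union of these sets, together with an arbitrary vertex of $C$, has at most $w^2\beta-w$ elements. By Lemma \ref{lem:split} there is a decomposition in which each $X(C)$ contains these sets and $|X(C)|\le p$.

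Let $H$ be the union of the complete graphs on the sets $B(C)$, and take a top-down order. Then $G\subseteq H$. The earlier neighbors in $H$ of a vertex born at $C$ lie in $B(C)$, so they form a clique. Run Algorithm \ref{alg:peel} on $H$; Step 1 adds no edges. By Theorem \ref{thm:order} it is enough to show that $E_{(J+1)p}=\emptyset$.

Call a pair $xy$ \emph{$i$-supported in $C$} if $x,y\in N(C)$ and $xv,yv\in E_i$ for some $v\in X(C)$. We claim:
\begin{quote}
$(\ast)$ Let $ab\in E_{i+p}$ have its later end in $X(C)$. Then there is a sequence of vertices from $a$ to $b$, with inner terms in $X(C)$, in which every consecutive pair is $i$-supported in a proper descendant of $C$.
\end{quote}

To see this, take a witness $v$ of $ab\in E_{i+p}$. If $v\in X(C)$, replace $ab$ by the pairs $av,vb\in E_{i+p-1}$, and treat these in the same way. At each replacement the later end moves forward within $X(C)$, so at most $p-1$ replacements are nested. We end with pairs $zz'$ whose later end is in $X(C)$ and which have a witness $v\notin X(C)$ with $zv,z'v\in E_i$. Let $v$ be born at $D$. Then $z,z'\in B(D)$, so $D$ is a proper descendant of $C$ and $z,z'\in N(D)$. This proves $(\ast)$.

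Next we show by induction on $j$ that if $xy$ is $jp$-supported in $C$, then $(x,y;C)$ is $j$-deep. This is trivial for $j=0$. Let $xy$ be $(j+1)p$-supported in $C$ through $v$. Apply $(\ast)$ to $xv$ and $vy$, and then the induction hypothesis. We obtain a proper chain of $(x,y;C)$ which consists of $j$-deep links and avoids $X(C)\supseteq Y_{xy}$. By the choice of $Y_{xy}$, the depth of $(x,y;C)$ exceeds $j$.

A pair in $E_{(J+1)p}$ would give a $Jp$-supported pair by $(\ast)$, and hence a $J$-deep link. So there is no such pair.
\end{proof}

\subsection{Large depth: construction of the subgraph}

\begin{thm}\label{thm:deep}
If some link $(u,v;U)$ is $J$-deep, then $G$ has a subgraph $\Gamma$ with $\kappa(\Gamma)\le\beta^7$ in which $u$ and $v$ are joined by $n$ edge-disjoint paths.
\end{thm}

The proof occupies this subsection and the next one. Each vertex will contribute to $\Gamma$ a bounded number of edges chosen near its birth piece. It will also contribute a bounded number of large bundles of edges. The bundles make $\lambda$ large. Each of them is placed in a region avoided by the edges of the relevant earlier vertices, which keeps $\kappa$ small.

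We need a decomposition in which a child adjacent to an end of a link can always be bypassed. A related use of minimal separators, for routing paths through a decomposition, appears in Boja\'nczyk and Pilipczuk (2016). For $S\subseteq N(C)$ let $G(C,S)$ be the graph on $C\cup S$ formed by the edges that have at least one end in $C$.

\begin{lem}\label{lem:bypass}
Let $C$ be a piece and let $x,y\in N(C)$ be distinct. There is a set $Y\subseteq C$ with $|Y|\le2w+1$ and the following property. For every piece $D\subseteq C\setminus Y$ with $x\in N(D)$, some $x$--$y$ path of $G(C,\{x,y\})$ is disjoint from $D$.
\end{lem}

\begin{proof}
We work in $G(C,\{x,y\})$. A \emph{barrier} is either $\{y\}$, or an inclusion-minimal subset of $C$ separating $x$ from $y$ that has at most $w$ elements. For a barrier $Z$ let $A(Z)$ be the component of $x$ after the deletion of $Z$. Every vertex of $Z$ is joined to $y$ by a path disjoint from $A(Z)$. This is trivial for $\{y\}$, and otherwise it follows from minimality.

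Choose a barrier $Z$ with $A(Z)$ smallest. Let $\mathcal P$ be the set of paths from $x$ to $Z$ whose inner vertices lie in $A(Z)$. If one of them is a single edge, put $Y=Z\cap C$.

Otherwise $\mathcal P$ contains $w+1$ paths with disjoint interiors. If not, by Menger's theorem some set of at most $w$ vertices of $A(Z)\setminus\{x\}$ would meet all paths of $\mathcal P$. That set would separate $x$ from $y$, and so contain a nonempty barrier $Z'$. The vertices of $Z$ are joined to $y$ outside $Z'$, so $A(Z')$ would be disjoint from $Z$. Then $A(Z')\subseteq A(Z)\setminus Z'$, contrary to the choice of $Z$. In this case let $Y$ consist of $Z\cap C$ and one inner vertex of each of the $w+1$ paths.

Let $D$ be as in the statement. Then $D\subseteq A(Z)$, and some path of $\mathcal P$ is disjoint from $D$. This is clear for a single edge. In the other case, each of the $w+1$ paths that meets $D$ has an inner vertex in $N(D)$, while $|N(D)|\le w$. Continue this path to $y$ outside $A(Z)$.
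\end{proof}

We now construct $\Gamma$ in four steps.

\medskip
\noindent{\it Step 1. The decomposition.}
We may enlarge $U$ to a component of $V\setminus\{u,v\}$, and then restrict $G$ to $U\cup\{u,v\}$. The restriction does not change the depth of the remaining links. Take $V$ as the root, with $X(V)=\{u,v\}$. Its only child is $U$.

In every other piece $C$ choose $X(C)$ by Lemma \ref{lem:split} so that it contains
\begin{itemize}
\item the set of Lemma \ref{lem:bypass} for every ordered pair of distinct vertices of $N(C)$;
\item the vertex of Lemma \ref{lem:chains}(c) for every link $(x,y;C)$ of depth $j+2\ge2$;
\item an arbitrary vertex of $C$.
\end{itemize}
These are at most $w(w-1)(2w+1)+\binom w2+1\le2w^3-w$ vertices. Hence $|X(C)|\le2w^4$ and $|B(C)|\le\beta$.

\medskip
\noindent{\it Step 2. The kept pieces.}
The root is \emph{kept}. Let $C$ be kept. For each pair of distinct vertices $a,b\in B(C)$ consider the children $D$ with $a,b\in N(D)$. Keep two of them for which the depth of $(a,b;D)$ is largest, or all of them if there are fewer than two. Thus $C$ has at most $\beta^2-\beta$ kept children. Let $C^*$ be the set of vertices born at $C$ or at its kept descendants. The vertex set of $\Gamma$ will be $V^*$.

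For each link $(x,y;C)$ with $C$ kept and depth $j+2\ge2$, we fix a proper chain of $j$-deep links whose joints lie in $X(C)$ and whose sets are kept children of $C$. It exists by Lemma \ref{lem:chains}(c) and the rule for keeping children. We call it the \emph{fixed chain} of the link.

For kept $C$ and $x\in N(C)$ we also fix an edge $e(x,C)$ from $x$ to $C^*$, by recursion from the leaves. If $x$ has a neighbor in $X(C)$, we take an edge to such a neighbor. Otherwise $x$ is adjacent to a child of $C$. That child is also adjacent to a vertex of $X(C)$, since $C$ is connected. So $x$ is adjacent to a kept child $D$, and we put $e(x,C)=e(x,D)$.

\medskip
\noindent{\it Step 3. Edges chosen near the birth piece.}
Let $C$ be kept and $x\in B(C)$. To make $x$ \emph{present} at $C$ means that $x$ contributes the following edges to $\Gamma$: all edges from $x$ to $X(C)$, and the edge $e(x,D)$ for every kept child $D$ with $x\in N(D)$. These are at most $\beta^2$ edges. If $x\in N(C)$, they include $e(x,C)$. They all lead to vertices born at the birth piece of $x$ or at its descendants.

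We make every $x\in V^*$ present at its birth piece, and at every kept piece at which it has age $1$ or $2$. There are at most $\beta^4$ such pieces, so $x$ contributes at most $\beta^6$ edges in this step.

\medskip
\noindent{\it Step 4. The bundles.}
Let $C$ be a kept piece at which $x$ has age at most $3$, and let $(x,y;C)$ be $2M$-deep. The \emph{track} of $x$ from this link is the sequence of links
\[
(x,y;C)=(x,y_0;C_0),\ (x,y_1;C_1),\ \dots,\ (x,y_M;C_M),
\]
in which each term is the link at $x$ in the fixed chain of the preceding term. The depth falls by at most two at each step, so the track is defined. For $i\ge1$ we have $y_i\in X(C_{i-1})$, so $y_i$ is present at $C_i$. A vertex has at most $w\beta^6$ tracks.

Divide the indices $1,\dots,M-1$ into $\beta^{10}n$ consecutive \emph{windows} of length $n$. The \emph{region} of the window $\{i,\dots,i+n-1\}$ is $C_i\setminus C_{i+n}$. The regions of one track are pairwise disjoint. On each track of $x$ we will choose one window, and make $x$ present at its $n$ pieces. Whatever the choices, a vertex contributes in total at most $\beta^6+w\beta^8n\le\beta^9n$ edges.

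The windows are chosen for one vertex after another, in a top-down order. Let $x$ be born at $C$. The earlier vertices of $B(C)$ have contributed fewer than $\beta^{10}n$ edges. Each of these edges has at most one end in a region of $x$, because these regions are disjoint from $B(C)$. So on each track of $x$ we can choose a window whose region contains no end of any of these edges, and we do so.

The edges contributed in Steps 3 and 4 form the graph $\Gamma$.

\subsection{The connectivities of the subgraph}

\begin{lem}\label{lem:kappa}
$\kappa(\Gamma)\le\beta^7$.
\end{lem}

\begin{proof}
Let $y$ precede $x$ in the order of Step 4, and let $x$ be born at $C$. If $y\notin B(C)$, then $y\notin C\cup N(C)$, and the at most $w$ vertices of $N(C)$ separate $x$ from $y$.

So let $y\in B(C)$. We count internally disjoint $x$--$y$ paths of $\Gamma$ according to their edge at $x$. If this edge was contributed by its other end, then that end lies in $B(C)$. This accounts for at most $\beta$ paths. The edges contributed by $x$ in Step 3 account for at most $\beta^6$.

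Now consider a window chosen by $x$, with region $\Omega=C_i\setminus C_{i+n}$. By the recursive definition of the edges $e(x,\cdot)$, every edge contributed by $x$ in this window leads into $\Omega$, except possibly $e(x,C_{i+n})$. A path whose first edge leads into $\Omega$ has to leave $\Omega$ by an edge $zz'$ with $z\in\Omega$.

Here $z'\ne y$. Indeed, $y$ contributed no edge with an end in $\Omega$, and the edges contributed by $z$ lie within $C_i$. Moreover, either $z'\in N(C_i)$, or $z'\in C_{i+n}$ and $z\in N(C_{i+n})$. So the path has an inner vertex in $N(C_i)\cup N(C_{i+n})$. One window therefore accounts for at most $2w+1$ paths.

The total is at most $\beta+\beta^6+w\beta^6(2w+1)\le\beta^7$.
\end{proof}

The next lemma shows that $\Gamma$ preserves the connections between vertices that are present.

\begin{lem}\label{lem:reroute}
Let $C$ be kept.
\begin{itemize}
\item[(a)] The set $C^*$ is connected in $\Gamma$.
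\item[(b)] Let $D$ be a kept child of $C$, and let all vertices of $S\subseteq N(C)$ be present at $C$. If two vertices of $S\cup X(C)$ are joined by a path of $G(C,S)$ disjoint from $D$, then they are joined by a path of $\Gamma\cap G(C,S)$ disjoint from $D$.
\end{itemize}
\end{lem}

\begin{proof}
We use induction from the leaves, and so assume (a) for the kept children of $C$.

For (b), cut the path at its vertices in $S\cup X(C)$. A part that is a single edge has an end in $X(C)$, and belongs to $\Gamma$ because its other end is present at $C$. Any other part runs from $a$ to $b$ through a child different from $D$. By Step 2 some kept child $D'\ne D$ is adjacent to both $a$ and $b$. Replace the part by $e(a,D')$, a path of $\Gamma$ within $(D')^*$, and $e(b,D')$. The resulting walk contains the required path.

The same replacement, with $S=\emptyset$ and no excluded child, shows that the vertices of $X(C)$ are joined in $\Gamma$ within $C^*$. Each kept child $D'$ is adjacent to some $a\in X(C)$, and $e(a,D')$ belongs to $\Gamma$. This proves (a).
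\end{proof}

Color the vertices of $\Gamma$ red and blue in any way such that $u$ is red and $v$ is blue. An edge is \emph{crossing} if its ends have different colors. A link $(x,y;C)$ is \emph{crossing} if $C$ is a kept piece and $x,y$ have different colors. The \emph{age} of such a link is the larger of the ages of $x$ and $y$ at $C$.

By the edge version of Menger's theorem we have to show that $\Gamma$ has at least $n$ crossing edges. The first of the next two lemmas finds one crossing edge, at the price of increasing the age. The second one reduces the age again.

\begin{lem}\label{lem:gain}
Let $(x,y;C)$ be a $(j+1)$-deep crossing link of age at most $2$. Then there is a $j$-deep crossing link $(a,b;C')$ of age at most $3$, with $C'\subset C$, such that some crossing edge of $\Gamma$ has an end in $C$ and no end in $C'$.
\end{lem}

\begin{proof}
Put $\Gamma'=\Gamma\cap G(C,\{x,y\})$. Let $C=D_0,D_1,\dots,D_s$ be a longest sequence of kept pieces, each a child of the preceding one, such that every crossing edge of $\Gamma'$ has an end in $D_s$. Put
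\[
S_i=N(D_i)\cap(C\cup\{x,y\}),
\]
so that $S_0=\{x,y\}$.

Each $S_i$ contains both colors. Indeed, $x$ and $y$ are present at $C$, so by Lemma \ref{lem:reroute}(a) they are joined by a path of $\Gamma'$. This path has a crossing edge, and hence meets $D_i$. The vertex before its first vertex in $D_i$ lies in $S_i$ and has the color of $x$, since no crossing edge is disjoint from $D_i$. Similarly $S_i$ has a vertex with the color of $y$.

We show by induction on $i$ that the vertices of $S_i$ have age at most $2$ at $D_i$, and that for $i<s$:
\begin{quote}
$(\dagger)$ No path of $G(D_i,S_i)$ disjoint from $D_{i+1}$ joins two vertices of $S_i\cup X(D_i)$ of different colors.
\end{quote}
The statement on ages holds for $i=0$. Suppose it holds for some $i<s$, so that the vertices of $S_i$ are present at $D_i$. By Lemma \ref{lem:reroute}(b), a path violating $(\dagger)$ could be taken in $\Gamma'$. It would contain a crossing edge with no end in $D_{i+1}\supseteq D_s$, which is impossible. So $(\dagger)$ holds for $i$.

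If some $a\in S_i$ were adjacent to $D_{i+1}$, we could take $b\in S_i$ of the other color, and Lemma \ref{lem:bypass} would give a path violating $(\dagger)$. Hence $S_{i+1}\subseteq X(D_i)$, and the vertices of $S_{i+1}$ have age $1$ at $D_{i+1}$. This completes the induction.

Now apply Lemma \ref{lem:chains}(b) to the original link $(x,y;C)$ and the set $X=B(D_s)\cap C$. This costs one unit of depth, however large $s$ is. The joints of the resulting chain lie in $V^*$, so it contains a $j$-deep link $(a,b;U')$ whose ends have different colors. The component $U'$ of $C\setminus X$ is either a child of $D_s$, or disjoint from $D_s\cup N(D_s)$.

Suppose the latter. Then $a$ and $b$ are outside $D_s$, so they lie in
\[
Q=\{x,y\}\cup X(D_0)\cup\dots\cup X(D_{s-1}).
\]
They are joined through $U'$ by a path of $G(C,\{x,y\})$ that is disjoint from $D_s$. Cut this path at its vertices in $Q$. Each part is either a single edge, whose later end lies in some $X(D_i)$ with $i<s$, or a path through a child of some $D_i$, $i<s$, other than $D_{i+1}$. In both cases $(\dagger)$ shows that its ends have the same color. Then so do $a$ and $b$, a contradiction.

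Thus $U'$ is a child of $D_s$. By Step 2 there is a kept child $C'$ of $D_s$ such that $(a,b;C')$ is $j$-deep. Its age is at most $3$, since $a,b\in S_s\cup X(D_s)$. By the maximality of $s$, some crossing edge of $\Gamma'$ has no end in $C'$. Like every edge of $\Gamma'$, it has an end in $C$.
\end{proof}

\begin{lem}\label{lem:renew}
Let $(x,y;C)$ be a $(j+2M)$-deep crossing link of age at most $3$, where $j\ge0$. Then either $\Gamma$ has at least $n$ crossing edges, or there is a $j$-deep crossing link $(a,b;C')$ of age at most $2$ with $C'\subset C$.
\end{lem}

\begin{proof}
The fixed chain of a crossing link contains a crossing link. So there are $j$-deep crossing links $\Lambda_0=(x,y;C),\Lambda_1,\dots,\Lambda_M$, each in the fixed chain of the preceding one. Let $C_i$ be the piece of $\Lambda_i$. Since the fixed chains are proper, $\Lambda_i$ shares at most one end with $\Lambda_{i-1}$. An end that is not shared lies in $X(C_{i-1})$.

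Suppose that some $\Lambda_i$ has neither $x$ nor $y$ as an end, and take the first such $i$. Each end of $\Lambda_i$ lies in $X(C_{i-1})$ or, when $i\ge2$, in $X(C_{i-2})$. So $\Lambda_i$ has age at most $2$, as required.

Otherwise one of $x,y$, say $x$, is an end of all the $\Lambda_i$. Then the sequence $\Lambda_i=(x,y_i;C_i)$ is a track of $x$. Let $i$ belong to the window chosen on this track, so that both $x$ and $y_i$ are present at $C_i$. Since $x\in N(C_{i+1})$, Lemmas \ref{lem:bypass} and \ref{lem:reroute}(b) give an $x$--$y_i$ path of $\Gamma\cap G(C_i,\{x,y_i\})$ that is disjoint from $C_{i+1}$. It contains a crossing edge with an end in $C_i$ and no end in $C_{i+1}$. The $n$ indices of the window give $n$ different crossing edges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deep}]
The bound on $\kappa(\Gamma)$ is Lemma \ref{lem:kappa}. Suppose that some coloring has fewer than $n$ crossing edges. The link $(u,v;U)$ is crossing, has age $1$, and is $n(2M+1)$-deep. We can therefore apply Lemma \ref{lem:gain} and Lemma \ref{lem:renew} alternately, $n$ times each.

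We obtain pieces $U=C^{(0)}\supset C^{(1)}\supset\dots\supset C^{(n)}$ and, for each $i\ge1$, a crossing edge with an end in $C^{(i-1)}$ and no end in $C^{(i)}$. These $n$ edges are different, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
If some link is $J$-deep, Theorem \ref{thm:deep} gives the subgraph. Otherwise Theorem \ref{thm:shallow} applies. We have $J+1\le6\beta^{10}n^3$, and $w^3\le\beta/12$ because $w\ge4$. Hence $\ell(G)\le(J+1)w^3\beta\le\beta^{12}n^3$.
\end{proof}

\section{Cherry-tree copulas and Farey graphs}
\label{sec:cherry}

We now return to cherry-trees, and more generally to junction trees. Here the obstruction of Theorem \ref{thm:main} can always be replaced by the graph of Example \ref{ex:farey}.

\begin{lem}\label{lem:farey}
Let $t\ge1$ and $\omega\ge2$. Let $G$ be a chordal graph with clusters of size at most $\omega$, and let $\Gamma$ be a subgraph with $\kappa(\Gamma)\le t$ and $\lambda(\Gamma)\ge\omega(t\omega)^h$. Then $G$ contains $F_h$ as a subgraph.
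\end{lem}

\begin{proof}
By Lemma \ref{lem:chordal}(b), some two vertices that are adjacent in $G$ are joined by $(t\omega)^h$ edge-disjoint paths of $\Gamma$. So it is enough to prove the following statement by induction on $h$.
\begin{quote}
Let $xy$ be an edge of $G$ and let $U\subseteq V\setminus\{x,y\}$. If $\Gamma$ has $(t\omega)^h$ edge-disjoint $x$--$y$ paths with inner vertices in $U$, then $G$ contains a copy of $F_h$ with terminals $x,y$ and all other vertices in $U$.
\end{quote}

The case $h=0$ is trivial. Let $h\ge1$ and put $m=(t\omega)^{h-1}$. Let $\Gamma_0$ be the subgraph of $\Gamma$ induced by $U\cup\{x,y\}$, without the edge $xy$. It has at least $t\omega m-1>t(\omega-2)m$ edge-disjoint $x$--$y$ paths. By Menger's theorem and Lemma \ref{lem:chordal}(a), all its $x$--$y$ paths meet a set $Z\subseteq U$ of at most $t(\omega-2)$ vertices, each of which is adjacent in $G$ to both $x$ and $y$.

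Delete the vertices of $Z$ from $\Gamma_0$ one at a time. At some step the deletion of a vertex $z$ from the current graph $\Gamma_1$ lowers the maximum number of edge-disjoint $x$--$y$ paths by at least $m$. Take a minimum edge cut between $x$ and $y$ in $\Gamma_1-z$, with sides $U_1\cup\{x\}$ and $U_2\cup\{y\}$.

At least $m$ paths of a maximum family in $\Gamma_1$ use no edge of this cut. Each of them runs from $x$ to $z$ within $U_1$, and then from $z$ to $y$ within $U_2$. The induction hypothesis gives copies of $F_{h-1}$ on the edges $xz$ and $zy$ that have only $z$ in common. Together with the edge $xy$ they form $F_h$.
\end{proof}

\begin{thm}\label{thm:cherry}
Let $k\ge1$ and $\beta=3(2k+2)^4$. Let $G$ be a cherry-tree of order $k+1$, or any chordal graph with clusters of size at most $k+1$.
\begin{itemize}
\item[(a)] If $G$ contains $F_h$ as a subgraph, then $L=\ell(G)$ satisfies $(3L^2)^L\ge h+1$.
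\item[(b)] If $G$ does not contain $F_h$ as a subgraph, then $\ell(G)\le\beta^{24h+15}$.
\end{itemize}
Consequently, a family of cherry-trees of bounded order can be expressed by truncated R-vines of bounded level if and only if some Farey graph is a subgraph of none of them.
\end{thm}

\begin{proof}
Part (a) follows from Theorem \ref{thm:main}(a) and Example \ref{ex:farey}. For (b), apply Theorem \ref{thm:main}(b) with $n=\beta^{8h+1}$. The second alternative is excluded by Lemma \ref{lem:farey} with $t=\beta^7$ and $\omega=k+1\le\beta$. Hence $\ell(G)\le\beta^{12}n^3=\beta^{24h+15}$.
\end{proof}

\begin{rem}
Chordality is needed in Theorem \ref{thm:cherry}. If every edge of $F_h$ is subdivided, the graph has no triangle. It still has treewidth at most two, $\kappa\le3$ and $\lambda\ge h+1$, so its truncation level tends to infinity with $h$.
\end{rem}

\section{Conclusions}

Cherry-tree copulas and truncated R-vine copulas are two ways of exploiting conditional independence. Bounded treewidth is exactly what is needed for a cherry-tree copula of bounded order. We have shown that a vine of bounded level needs exactly one more property: in every subgraph, many edge-disjoint paths between two vertices must force many internally disjoint paths between some two vertices. For cherry-trees this means the absence of large Farey subgraphs.

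This marks the scope of the strategy of first fitting a cherry-tree and then converting it into a vine. The conversion cannot always be done with a bounded number of extra trees. It can be done for the cherry-trees that exclude a fixed Farey graph, and for no other family of cherry-trees of bounded order. Once a sampling order is chosen, Algorithm \ref{alg:peel} gives the best conversion.

We have not optimized the constants, and they are far too large to serve as practical truncation levels. Two quantitative questions remain open. The first is whether the bound $\beta^7$ in Theorem \ref{thm:main}(b) can be replaced by an absolute constant, as it can for chordal graphs at the price of a larger level. The second is whether the bound in Theorem \ref{thm:cherry}(b) can be made polynomial in $k$ and $h$.

\begin{thebibliography}{99}

\bibitem{aas} Aas, K., Czado, C., Frigessi, A. and Bakken, H. (2009). Pair-copula constructions of multiple dependence. \emph{Insurance Math. Econom.} 44, 182--198.

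\bibitem{bc1} Bedford, T. and Cooke, R. M. (2001). Probability density decomposition for conditionally dependent random variables modeled by vines. \emph{Ann. Math. Artif. Intell.} 32, 245--268.

\bibitem{bc2} Bedford, T. and Cooke, R. M. (2002). Vines -- a new graphical model for dependent random variables. \emph{Ann. Statist.} 30, 1031--1068.

\bibitem{bod} Bodlaender, H. L., Kratsch, S., Kreuzen, V. J. C., Kwon, O. and Ok, S. (2017). Characterizing width two for variants of treewidth. \emph{Discrete Appl. Math.} 216, 29--46. arXiv:1404.3155.

\bibitem{bp} Boja\'nczyk, M. and Pilipczuk, M. (2016). Definability equals recognizability for graphs of bounded treewidth. \emph{Proc. LICS 2016}, 407--416.

\bibitem{bre} Brechmann, E. C., Czado, C. and Aas, K. (2012). Truncated regular vines in high dimensions with application to financial data. \emph{Canad. J. Statist.} 40, 68--85.

\bibitem{ckw} Cooke, R. M., Kurowicka, D. and Wilson, K. (2015). Sampling, conditionalizing, counting, merging, searching regular vines. \emph{J. Multivariate Anal.} 138, 4--18.

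\bibitem{cou} Courcelle, B. (2012). On the model-checking of monadic second-order formulas with edge set quantifications. \emph{Discrete Appl. Math.} 160, 866--887.

\bibitem{der} Derumigny, A., Horsman, N. and Kurowicka, D. (2025). Restrictions of PCBNs for integration-free computations. arXiv:2510.03518.

\bibitem{do} Ding, G. and Oporowski, B. (1996). On tree-partitions of graphs. \emph{Discrete Math.} 149, 45--58.

\bibitem{fom} Fomin, F. V., Lokshtanov, D., Misra, N. and Saurabh, S. (2012). Planar $\mathcal F$-deletion: approximation, kernelization and optimal FPT algorithms. \emph{Proc. FOCS 2012}, 470--479.

\bibitem{haf} Hob{\ae}k Haff, I., Aas, K., Frigessi, A. and Lacal, V. (2016). Structure learning in Bayesian networks using regular vines. \emph{Comput. Statist. Data Anal.} 101, 186--208.

\bibitem{ks} Kov\'acs, E. and Sz\'antai, T. (2016). On the connection between cherry-tree copulas and truncated R-vine copulas. arXiv preprint, April 2016 (our numbering refers to this version). Journal version: \emph{Kybernetika} 53 (2017), 437--460.

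\bibitem{kur} Kurkofka, J. (2021). The Farey graph is uniquely determined by its connectivity. \emph{J. Combin. Theory Ser. B} 151, 223--234. arXiv:2006.12472.

\bibitem{kc} Kurowicka, D. and Cooke, R. M. (2006). \emph{Uncertainty Analysis with High Dimensional Dependence Modelling}. Wiley, Chichester.

\bibitem{lau} Lauritzen, S. L. (1996). \emph{Graphical Models}. Clarendon Press, Oxford.

\bibitem{mc} M\"uller, D. and Czado, C. (2018). Representing sparse Gaussian DAGs as sparse R-vines allowing for non-Gaussian dependence. \emph{J. Comput. Graph. Statist.} 27, 334--344.

\bibitem{ttt} Tran, H. M., Tran, T. N. and Tsujie, S. (2024). Vines and MAT-labeled graphs. \emph{Forum Math. Sigma} 12. arXiv:2311.17793.

\bibitem{tt} Tran, T. N. and Tsujie, S. (2023). MAT-free graphic arrangements and a characterization of strongly chordal graphs by edge-labeling. \emph{Algebr. Comb.} 6, 1447--1467.

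\bibitem{zk} Zhu, K. and Kurowicka, D. (2022). Regular vines with strongly chordal pattern of (conditional) independence. \emph{Comput. Statist. Data Anal.} 172, 107461.

\end{thebibliography}

\end{document}
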